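\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\tr{\operatorname{tr}}
\def\lmin{\lambda_{\min}}
\def\Lp#1{\mathrm{L}^{#1}}

\begin{document}

\title{Minimax Optimality of Gaussian Kernel Interpolation for Noisy Data in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel interpolation is a supervised method that fits every training label exactly, using the function of least norm in a reproducing kernel Hilbert space.
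With noisy labels and a fixed finite-dimensional input distribution the known results for standard kernels are negative, and optimal rates have been obtained by letting the dimension grow or by adding a spike to the kernel.
We show that neither is needed when the inputs come from a Gaussian measure on a Hilbert space with algebraically decaying eigenvalues, such as Brownian motion.
For the ordinary Gaussian kernel we identify the critical bandwidth at which learning begins, and we describe the risk near it, for every bounded target, by an explicit Hermite truncation.
Just above this bandwidth the interpolant attains the minimax rate for Lipschitz functionals and for operators of every integer smoothness, whereas every local averaging rule misses the rate for functionals by a factor $\log n$.
\end{abstract}

\section{Introduction}

Kernel interpolation is one of the simplest methods of supervised learning.
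From a reproducing kernel Hilbert space it selects the function of least norm that agrees with all the observed labels.
Classical theory advises against this when the labels are noisy.
The method nevertheless often predicts well~\cite{BMM}, and it has become a standard model for benign overfitting.

Kernel methods are also applied to inputs that are themselves functions, such as curves in functional data analysis~\cite{FV} and coefficients of partial differential equations~\cite{BDHO}.
In the second case the training inputs are commonly samples of a Gaussian random field.
We ask whether exact interpolation of noisy labels can be statistically optimal for such data.

Suppose that we observe $n$ pairs $(x_j,y_j)$, where the $x_j$ are drawn independently from a measure $\mu$ and $y_j$ is a noisy value of $F(x_j)$.
Take the Gaussian kernel with bandwidth $\eps>0$ and its Gram matrix,
\[ k(x,x')=\exp\left(-\frac{\|x-x'\|^2}{2\eps^2}\right), \qquad G_n=\big(k(x_j,x_l)\big)_{j,l=1}^n. \]
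The minimum norm interpolant is
\begin{equation}\label{eq:interp}
\hat F_n(x)=\sum_{j=1}^n w_j(x)\,y_j, \qquad w(x)=G_n^{-1}\big(k(x_j,x)\big)_{j=1}^n .
\end{equation}

Belkin, Rakhlin and Tsybakov~\cite{BRT} asked whether interpolation contradicts statistical optimality, and showed that it does not for a local averaging rule with a singular kernel.
For minimum norm interpolation in a fixed finite dimension the evidence points the other way.
The Laplace kernel is inconsistent for every bandwidth~\cite{RZ}, and there are negative results for Sobolev, translation invariant and neural kernels~\cite{BBP,Buc,HHLS,LZL}.
Medvedev, Vardi and Srebro~\cite{MVS} reach the same conclusion for the Gaussian kernel under a universality ansatz.

The positive results change the problem or the kernel.
One may let the dimension grow with $n$~\cite{GMMM,LR,MVS,MMM}, and for some polynomial scalings interpolation is then rate optimal~\cite{ZLL}.
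One may instead add a narrow spike to the kernel, so that interpolation imitates ridge regression~\cite{HHLS}.
In linear regression a fixed distribution can give consistency, but only for spectra at the edge of summability~\cite{BLLT}.
To our knowledge it has remained open whether minimum norm interpolation with an unmodified standard kernel can attain a nonparametric minimax rate from noisy i.i.d.\ samples of a fixed distribution.

We show that it can, for every Gaussian measure whose covariance eigenvalues satisfy $\lambda_i\asymp i^{-a}$ with $a>1$.
This is a standard setting in operator learning.
Adcock, Maier and Parhi~\cite{AMP} proved that the minimax risk for Lipschitz operators cannot decay algebraically, and conjectured that for these spectra the squared error is of order $(\log n)^{-a}$.
Sharp rates under product measures are the subject of recent work by Liu~\cite{Liu}, and polynomial approximation of Lipschitz and Sobolev targets is studied in~\cite{AGM24,AGM26,BK}.
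We claim no novelty for the minimax rates themselves, and we prove the lower bounds only to keep the paper self-contained.
Our contribution is that~\eqref{eq:interp} attains them, with one bandwidth that depends on neither the smoothness of the target nor the noise level.

The rates follow from a two-sided formula for the risk of each individual target, which we prove in two steps.
First, just above a critical bandwidth the smallest eigenvalue of the Gram matrix is close to one.
The interpolant then discards the noise and acts on the signal like a spectral cutoff of the kernel operator.
That the tail of a kernel acts as a ridge is familiar from high dimensions~\cite{GMMM,LR,MMM}.
The difficulty here is that the spectrum has no large gap to cut at, and the sampling density is far from uniform.
The critical bandwidth turns out to be, to leading order, also the one at which the center of the measure becomes oversampled.
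There is room above it because in infinite dimensions no sample falls close to the center.
Second, we compare this cutoff with a truncation of the Hermite expansion, using an exact factorization of the fractional powers of the kernel operator.

Section~\ref{sec:setting} states the assumptions and the main results.
Section~\ref{sec:back} collects the facts about Gaussian kernels that we need, and Section~\ref{sec:proofs} proves the main results.
We work out two examples in Section~\ref{sec:examples} and discuss what remains open in Section~\ref{sec:conc}.

\section{Setting and Main Results}\label{sec:setting}

Let $\cX$ and $\cY\ne\{0\}$ be real separable Hilbert spaces.
Our first assumption concerns the inputs.

\begin{assumption}\label{ass:mu}
The measure $\mu$ is a centered Gaussian measure on $\cX$.
Its covariance has an orthonormal eigenbasis $\{e_i\}_{i=1}^\infty$ with nonincreasing eigenvalues $c_1i^{-a}\le\lambda_i\le c_2i^{-a}$, where $a>1$ and $c_1,c_2>0$.
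\end{assumption}

\begin{remark}
Centering is no restriction, since the kernel is translation invariant.
The assumption holds in $\Lp2$ for Brownian motion and the Brownian bridge, with $a=2$.
It also holds for the covariance $(I-\Delta)^{-\gamma}$ on the $d$-dimensional torus, with $a=2\gamma/d$, whenever $\gamma>d/2$.
\end{remark}

The second assumption concerns the labels.

\begin{assumption}\label{ass:data}
The pairs $(x_j,y_j)$ are i.i.d.\ with $x_j\sim\mu$ and $y_j=F(x_j)+z_j$.
The target $F:\cX\to\cY$ is measurable with $\sup_x\|F(x)\|\le1$.
The noise satisfies $\bbE[z_j\mid x_j]=0$ and $\bbE[\|z_j\|^2\mid x_j]\le\sigma^2$.
\end{assumption}

We write $\|\cdot\|_p$ for the norm of $\Lp p(\mu;\cY)$.
The coordinates $\xi_i(x)=\langle x,e_i\rangle/\sqrt{\lambda_i}$ are independent standard Gaussians under $\mu$.
Let $h_m$ be the orthonormal Hermite polynomials and put $h_\alpha=\prod_ih_{\alpha_i}(\xi_i)$ for finitely supported multi-indices $\alpha$.
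Every target has an expansion $F=\sum_\alpha F_\alpha h_\alpha$ with $F_\alpha\in\cY$.

Given $\eps$, define $\beta_i>0$, $q_i$ and $\kappa_i$ by
\[ 2\sinh\frac{\beta_i}2=\frac{\eps}{\sqrt{\lambda_i}},\qquad q_i=e^{-\beta_i},\qquad \kappa_i=\beta_i\tanh\frac{\beta_i}2 . \]
With $\kappa\cdot\alpha=\sum_i\kappa_i\alpha_i$, the two quantities that govern the risk are
\[ \cE(\eps)=\sum_{i=1}^\infty\left(\log\frac1{1-q_i}+\frac{\beta_iq_i^2}{1-q_i^2}\right) \qquad\text{and}\qquad T(F;r)=\sum_{\alpha:\ \kappa\cdot\alpha>r}\|F_\alpha\|^2 . \]
The function $\cE$ is continuous and decreases strictly from $\infty$ to $0$.
For a fixed real number $\delta<1$ we choose the bandwidth $\eps=\eps_n$ by
\begin{equation}\label{eq:bandwidth}
\cE(\eps)=(1-\delta)\log n .
\end{equation}
We call the bandwidth with $\delta=0$ critical.
Larger values of $\delta$ give larger bandwidths, and we will see that always $\eps^2\asymp(\log n)^{-a}$.

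\begin{theorem}[Risk of the Interpolant]\label{thm:risk}
Suppose Assumptions~\ref{ass:mu} and~\ref{ass:data} hold.
There is $\delta_0\in(0,\frac12]$, depending only on $a,c_1,c_2$, with the following property.
Let $\delta\le\delta_0$ and $\eta>0$, and choose $\eps$ by~\eqref{eq:bandwidth}.
Then there are $c>0$ and $n_0$, depending only on $a,c_1,c_2,\delta,\eta$, such that for all $n\ge n_0$
\begin{align*}
\bbE\|\hat F_n-F\|_2^2&\le T\big(F;(\delta-\eta)\log n\big)+(1+\sigma^2)\,n^{-c},\\
\bbE\|\hat F_n-F\|_2^2&\ge T\big(F;(\delta+\eta)\log n\big)-(1+\sigma^2)\,n^{-c}.
\end{align*}
\end{theorem}

The theorem combines Propositions~\ref{prop:cutoff} and~\ref{prop:compare}.

\begin{remark}
The critical bandwidth is a sharp threshold.
If $\delta<0$, take $\eta<|\delta|$ to see that the risk tends to $\|F\|_2^2$, the risk of predicting zero.
If $0<\delta\le\delta_0$, the risk tends to zero for every bounded measurable $F$, because $\kappa\cdot\alpha\to0$ for each fixed $\alpha$.
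\end{remark}

For an integer $s\ge1$, let $\cF^s$ be the class of $s-1$ times Fr\'echet differentiable maps $F:\cX\to\cY$ such that $F,DF,\dots,D^{s-1}F$ are bounded by $1$ and $1$-Lipschitz in operator norm.
Thus $\cF^1$ is the class of bounded Lipschitz maps.
Let $\cR_n(\cF^s)$ be the supremum of $\bbE\|\hat F_n-F\|_2^2$ over $F\in\cF^s$ and over all noise allowed by Assumption~\ref{ass:data}.
We compare it with
\[ \cM_n(\cF^s)=\inf_{\tilde F}\sup_{F\in\cF^s}\bbE\|\tilde F-F\|_2^2, \]
where the infimum is over all estimators, possibly randomized, that know $\mu$ and are given the \emph{noise-free} sample $(x_j,F(x_j))_{j=1}^n$.

\begin{theorem}[Minimax Optimality]\label{thm:minimax}
Suppose Assumptions~\ref{ass:mu} and~\ref{ass:data} hold, let $0<\delta\le\delta_0$, and choose $\eps$ by~\eqref{eq:bandwidth}.
The following hold for large $n$, with $c,C>0$ depending only on $a,c_1,c_2,\delta,s$.
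\begin{enumerate}
\item[(i)] If $\dim\cY=\infty$, then for every $s\ge1$
\[ c(\log n)^{-as}\le\cM_n(\cF^s)\le\cR_n(\cF^s)\le C(\log n)^{-as}+\sigma^2n^{-c}. \]
\item[(ii)] If $\dim\cY=m<\infty$, then
\[ c(\log n)^{-a-1}\le\cM_n(\cF^1)\le\cR_n(\cF^1)\le Cm(\log n)^{-a-1}+\sigma^2n^{-c}. \]
\end{enumerate}
\end{theorem}

By a local averaging rule we mean an estimator $\tilde F(x)=\sum_j\tilde w_j(x)y_j$ whose weights depend only on the inputs and satisfy $\sum_j|\tilde w_j(x)|\le1$.
Examples are nearest neighbor rules and Nadaraya--Watson estimators with a nonnegative kernel, in any metric.

\begin{proposition}[Suboptimality of Local Averaging]\label{prop:local}
Suppose Assumptions~\ref{ass:mu} and~\ref{ass:data} hold and $\cY=\bbR$.
For large $n$, every local averaging rule satisfies $\sup_{F\in\cF^1}\bbE\|\tilde F-F\|_2^2\ge c(\log n)^{-a}$, where $c>0$ depends only on $a$ and $c_1$.
\end{proposition}

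\begin{remark}
The proposition covers the interpolating rule of~\cite{BRT}.
So the finite-dimensional ranking is reversed: minimum norm interpolation is rate optimal, and interpolation with a singular averaging kernel is not.
\end{remark}

\section{Background Material}\label{sec:back}

From now on $\ell=\log n$, $N=n+1$, the bandwidth satisfies~\eqref{eq:bandwidth}, and $n$ is large.
The constants $c,C>0$, and the meaning of ``large'', may depend on $a,c_1,c_2,\delta$ and on the fixed parameters of the statement at hand.
They never depend on $F$, $\sigma$ or $\cY$.
Operators on $\Lp2(\mu)$ act on $\Lp2(\mu;\cY)$ componentwise.

\subsection{Gaussian Measures and Gaussian Kernels}

Put $u_i=\lambda_i/\eps^2$ and $b_i=\beta_i/(2\sinh\beta_i)$.
The definitions give
\begin{equation}\label{eq:elementary}
u_i=\frac{q_i}{(1-q_i)^2},\qquad \frac1{2+1/u_i}\le q_i\le\min(1,u_i),\qquad \kappa_i\lambda_i=\eps^2b_i,\qquad b_i\le\frac12 .
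\end{equation}
Fix $\theta=\frac12(1+\frac1a)$, so that $\frac1a<\theta<1$ and $b_i\le Cq_i^\theta$.
The $i$th summand of $\cE(\eps)$ lies between $q_i$ and $\log(1+u_i)+q_i/2$.
Comparing sums with integrals, we find $\cE(\eps)\asymp\eps^{-2/a}$ and $\sum_iq_i^\theta\le C\eps^{-2/a}$ for small $\eps$, with constants depending only on $a,c_1,c_2$.
Hence
\begin{equation}\label{eq:sums}
\eps^2\asymp\ell^{-a},\qquad \sum_iq_i^\theta+\sum_ib_i\le C\ell .
\end{equation}

For any sequence $r_i\in[0,1]$, the operator $h_\alpha\mapsto(\prod_ir_i^{\alpha_i})h_\alpha$ averages a function over the substitution $\xi_i\mapsto r_i\xi_i+(1-r_i^2)^{1/2}\zeta_i$, where the $\zeta_i$ are independent standard Gaussians~\cite{Bog}.
We call it a Mehler operator.
It is self-adjoint and is a contraction on every $\Lp p(\mu;\cY)$.

Let $K$ be the integral operator of $k$ on $\Lp2(\mu)$.
Since $k(x,x')=\prod_i\exp(-u_i(\xi_i-\xi_i')^2/2)$, integrals of the kernel reduce to one-dimensional Gaussian integrals.
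This reduction is also used by Zhong, Korolev and Thorpe~\cite{ZKT} for graph Dirichlet energies.
The diagonalization below is classical~\cite{ZWRM}; see~\cite{GHHR} for infinitely many variables.

In one coordinate, drop the index $i$, let $\nu=(1+q)/(1-q)$ and define
\[ \psi_m(\xi)=\nu^{1/4}e^{-(\nu-1)\xi^2/4}h_m(\sqrt\nu\,\xi). \]
For $0<\tau<1$, Mehler's formula states that
\[ \sum_m\tau^mh_m(\xi)h_m(\xi')=\frac1{\sqrt{1-\tau^2}}\exp\left(\frac{2\tau\xi\xi'-\tau^2(\xi^2+\xi'^2)}{2(1-\tau^2)}\right). \]
In the variables $\xi_\pm=(\xi\pm\xi')/\sqrt2$ it gives
\begin{equation}\label{eq:mehler}
\sum_m\tau^m\psi_m(\xi)\psi_m(\xi')=\sqrt{\frac{\nu}{1-\tau^2}}\;e^{-\frac12(p_+-1)\xi_+^2-\frac12(p_--1)\xi_-^2},
\qquad p_\pm=\frac{1\mp q\tau}{(1-q)(1\pm\tau)} .
\end{equation}

\begin{lemma}\label{lem:diag}
The functions $\Psi_\alpha=\prod_i\psi_{i,\alpha_i}(\xi_i)$ form an orthonormal basis of $\Lp2(\mu)$, and
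\[ k(x,x')=\sum_\alpha\Lambda_\alpha\Psi_\alpha(x)\Psi_\alpha(x'),\qquad \Lambda_\alpha=\prod_i(1-q_i)q_i^{\alpha_i}. \]
\end{lemma}

\begin{proof}
The products converge at every $x$, since $\nu_i-1\le2u_i$, $\sum_iu_i<\infty$ and $\sum_iu_i\xi_i(x)^2<\infty$.
Under the measure $\Psi_0^2\mu$ the variables $\sqrt{\nu_i}\,\xi_i$ are independent standard Gaussians.
Their Hermite polynomials are an orthonormal basis for that measure and $\Psi_0>0$, which proves the first claim.
For $\tau=q$ we have $p_+=1$ and $p_-=1+2u$, so $(1-q)$ times~\eqref{eq:mehler} equals $\exp(-u(\xi-\xi')^2/2)$.
Now sum over the $\alpha$ supported in $\{1,\dots,d\}$ and let $d\to\infty$.
The case $x=x'$ shows that the series converges absolutely.
\end{proof}

Thus $\phi(x)=(\sqrt{\Lambda_\alpha}\Psi_\alpha(x))_\alpha$ is a unit vector in the Hilbert space of square summable families.
It satisfies $\langle\phi(x),\phi(x')\rangle=k(x,x')$ and $\int\phi\otimes\phi\,\dd\mu=\operatorname{diag}(\Lambda_\alpha)$.

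\subsection{Technical Preliminary Results}

The first lemma describes small powers of $K$.
Part (iii) is an identity in the oscillator semigroup~\cite{Howe}, which we verify directly.
What matters later is that the same constant $M_t$ appears in (ii) and (iii).

\begin{lemma}\label{lem:powers}
Let $0<t\le(1-\theta)/2$ and define
\[ M_t=\prod_i(1-q_i)^t\left(\frac{1-q_i^2}{1-q_i^{2+2t}}\right)^{1/2},\qquad Q(x)=\sum_iq_i\xi_i(x)^2 . \]
The following hold with $C$ independent of $t$ and $p$.
\begin{enumerate}
\item[(i)] $-t\cE(\eps)\le\log M_t\le-t\cE(\eps)+Ct^2\ell$.
\item[(ii)] $\sum_\alpha\Lambda_\alpha^{1+t}\Psi_\alpha(x)^2\le M_te^{-tQ(x)/2}$ for every $x$.
\item[(iii)] $K^t=M_tRWR$. Here $Rh_\alpha=e^{-\rho\cdot\alpha/2}h_\alpha$ with $(1-t)t\kappa_i\le\rho_i\le t\kappa_i$, and $W$ is multiplication by a bounded function that is positive almost everywhere.
\item[(iv)] If $p>1$, $pt\le\frac12$ and $\Phi:\cX\to\cY$ is bounded, then
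\[ \int W^{\pm1}\|\Phi\|^2\,\dd\mu\le e^{Cpt^2\ell}\,\|\Phi\|_2^{2-2/p}\,\|\Phi\|_\infty^{2/p}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The logarithm of the $i$th factor of $M_t$ vanishes at $t=0$, and its derivative there is minus the $i$th summand of $\cE(\eps)$.
Its second derivative is $\beta_i^2/(2\sinh^2((1+t)\beta_i))\in[0,2b_i^2]$.
Now use~\eqref{eq:sums}.

(ii) Take $\tau=q^{1+t}$ and $\xi=\xi'$ in~\eqref{eq:mehler} and multiply by $(1-q)^{1+t}$.
The result is the corresponding factor of $M_t$ times $e^{-(p_+-1)\xi^2}$.
Since $1-q^t\ge t(1-q)$,
\[ p_+-1=\frac{q(1-q^t)}{(1-q)(1+q^{1+t})}\ge\frac{tq}2 . \]
Taking the product over the coordinates proves (ii).

(iii) Work first in one coordinate, with $\tau=q^t$.
The kernel of $K^t$ is $(1-q)^t$ times~\eqref{eq:mehler}, and its integral against two independent standard Gaussians is
\[ (1-q)^t\left(\frac{\nu}{(1-\tau^2)p_+p_-}\right)^{1/2}=(1-q)^t\left(\frac{1-q^2}{1-q^2\tau^2}\right)^{1/2}=M_t. \]
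So $\langle f,K^tg\rangle=M_t\,\bbE f(\xi)g(\xi')$, where $\xi_\pm$ are independent centered Gaussians with variances $1/p_\pm$.
Define
\[ e^{-\rho}=\frac{\tau+q}{1+q\tau},\qquad \gamma=\frac{q(1-\tau^2)}{\tau(1-q^2)}=\frac{\sinh t\beta}{\sinh\beta},\qquad W(\xi)=\sqrt{1+\gamma}\;e^{-\gamma\xi^2/2}. \]
Then $\langle f,RWRg\rangle=\bbE f(\xi)g(\xi')$, where now $\xi$ and $\xi'$ are obtained by adding independent $\mathcal N(0,1-e^{-\rho})$ variables to a common $\mathcal N(0,e^{-\rho}/(1+\gamma))$ variable.
Again $\xi_\pm$ are independent centered Gaussians.
Since $e^{-\rho}/(1+\gamma)=\tau(1-q^2)/(1-q^2\tau^2)$, their variances are
\[ 1-e^{-\rho}=\frac{(1-q)(1-\tau)}{1+q\tau}=\frac1{p_-},\qquad 1-e^{-\rho}+\frac{2e^{-\rho}}{1+\gamma}=\frac{(1-q)(1+\tau)}{1-q\tau}=\frac1{p_+}. \]
This proves the identity in one coordinate.
Moreover
\[ \rho=\log\frac{\cosh((1+t)\beta/2)}{\cosh((1-t)\beta/2)}=\int_{(1-t)\beta/2}^{(1+t)\beta/2}\tanh v\,\dd v, \]
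and concavity of $\tanh$ gives $(1-t)t\kappa\le\rho\le t\kappa$.

We have $\gamma_i\le t$ by convexity of $\sinh$, and also $\gamma_i\le t\beta_i\cosh(t\beta_i)/\sinh\beta_i\le Ctq_i^\theta$.
Hence $\sum_i\gamma_i\le Ct\ell$, and $W=\prod_iW_i(\xi_i)$ is bounded and almost everywhere positive.
Both $K^t$ and $M_tRWR$ are bounded operators whose matrix entries in the basis $h_\alpha$ are the products of the one-dimensional entries.
They are therefore equal.

(iv) Since $p\gamma_i\le\frac12$,
\[ \int W^{\pm p}\,\dd\mu=\prod_i(1+\gamma_i)^{\pm p/2}(1\pm p\gamma_i)^{-1/2}\le\exp\Big(p^2\sum_i\gamma_i^2\Big)\le e^{Cp^2t^2\ell}. \]
The claim follows from H\"older's inequality with exponents $p$ and $p/(p-1)$.
\end{proof}

We also need a dimension-free form of the matrix Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Consider at most $N$ independent random vectors $v_j$ in a separable Hilbert space, with $\|v_j\|^2\le B$ and $\|\sum_j\bbE\,v_j\otimes v_j\|\le B$.
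Then $\bbE\exp\big(\|\sum_jv_j\otimes v_j\|/B\big)\le6N$.
\end{lemma}

\begin{proof}
By scaling, projection and monotone convergence, we may assume that $B=1$ and that the dimension is finite.
Let $Y=\sum_jv_j\otimes v_j$.
For a sum of independent positive semi-definite matrices of norm at most one, \cite[Lemmas 3.4 and 5.8]{Tropp} give $\bbE\tr e^Y\le\tr e^{(e-1)\bbE Y}$.
Since $0\preceq\bbE Y\preceq I$, convexity of the exponential yields
\[ \bbE e^{\|Y\|}-1\le\bbE\tr(e^Y-I)\le(e^{e-1}-1)\tr\bbE Y\le5N. \qedhere \]
\end{proof}

\section{Asymptotics of the Interpolant}\label{sec:proofs}

The proof of Theorem~\ref{thm:risk} passes through the spectral tail of the kernel operator,
\[ S(F;r)=\sum_{\alpha:\ \log(1/\Lambda_\alpha)>\cE(\eps)+r}\Big\|\int F\Psi_\alpha\,\dd\mu\Big\|^2 . \]
We compare the risk with $S$ in Section~\ref{subsec:large}, and $S$ with $T$ in Section~\ref{subsec:small}.
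The rates are derived in Section~\ref{subsec:rates}.

\subsection{Large Data Results}\label{subsec:large}

Let $x_0\sim\mu$ be an independent test point and let $G$ be the $N\times N$ Gram matrix of $x_0,\dots,x_n$.
The last step of the next proof is the decoupling argument for matrices with independent heavy-tailed columns; compare~\cite[Section 5.5.2]{Ver}.

\begin{proposition}\label{prop:eig}
For every $A\ge1$ there is $\delta_0\in(0,\frac12]$, depending only on $A,a,c_1,c_2$, such that for each $\delta\le\delta_0$
\[ \bbP\big(\lmin(G)\ge1-n^{-c}\big)\ge1-n^{-A}. \]
\end{proposition}

\begin{proof}
\emph{Step 1: the points are far from the center and from each other.}
Let $m=\lceil2(A+3)\ell\rceil\ge8\ell$.
For $\delta\le\frac12$ we have $\cE(\eps)\ge\ell/2$, and so $\eps^2\le C\ell^{-a}$ with $C$ independent of $\delta$.
By~\eqref{eq:elementary} there is $q_*\in(0,1)$, depending only on $A,a,c_1,c_2$, such that $q_i\ge q_*$ for all $i\le m$.
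Set $\delta_0=q_*/8$.
The Chernoff bound $\bbP(\chi_m^2\le vm)\le(ve^{1-v})^{m/2}$ with $v=e^{-2}$ gives
\[ \mu(Q\le8\delta_0\ell)\le\bbP(\chi^2_m\le\ell)\le e^{-m/2}\le n^{-A-3}. \]
Each $x_j$ and each $(x_j-x_l)/\sqrt2$ with $j\ne l$ has law $\mu$, and $u_i\ge q_i$.
So, outside an event of probability $N^2n^{-A-3}$,
\begin{equation}\label{eq:safe}
Q(x_j)\ge8\delta_0\ell\quad\text{and}\quad k(x_j,x_l)\le n^{-8\delta_0}\qquad\text{for all }j\ne l .
\end{equation}

\emph{Step 2: the features lie in the tail of the spectrum.}
Let $v_j$ be the projection of $\phi(x_j)$ onto the coordinates with $\Lambda_\alpha<n^{-1-\delta_0}$.
Then $G\succeq(\langle v_j,v_l\rangle)_{j,l}$.
On the event~\eqref{eq:safe}, Lemma~\ref{lem:powers}(i)--(ii) gives
\begin{align*}
\|\phi(x_j)-v_j\|^2&\le n^{t(1+\delta_0)}M_te^{-tQ(x_j)/2}\\
&\le\exp\big(t\ell\,[\,1+\delta_0-(1-\delta)+Ct-4\delta_0\,]\big)\le n^{-t\delta_0},
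\end{align*}
once we fix $t$ so small that $Ct\le\delta_0$.
Put $\omega=2n^{-t\delta_0}$.
On~\eqref{eq:safe} we obtain $\|v_j\|^2\ge1-\omega$ and $|\langle v_j,v_l\rangle|\le\omega$ for $j\ne l$.
Since $t\le\frac12$, we also have
\begin{equation}\label{eq:cov}
N\,\|\bbE\,v_j\otimes v_j\|\le2n^{-\delta_0}\le\omega^2\le1 .
\end{equation}

\emph{Step 3: the off-diagonal part is small.}
Apply Lemma~\ref{lem:chernoff} to the $v_j$ with $B=1$.
Apply it also, conditionally on $v_l$, to the scalars $\langle v_j,v_l\rangle\one\{|\langle v_j,v_l\rangle|\le\omega\}$, $j\ne l$, with $B=\omega^2$.
By Markov's inequality, the event $\Omega$ on which~\eqref{eq:safe} holds and
\[ \Big\|\sum_jv_j\otimes v_j\Big\|\le\ell^2,\qquad \max_l\sum_{j\ne l}\langle v_j,v_l\rangle^2\le\omega^2\ell^2 \]
has probability at least $1-N^2n^{-A-3}-6N(N+1)e^{-\ell^2}$.

For $I\subset\{0,\dots,n\}$, let $V_I$ be the operator with columns $v_j$, $j\in I$.
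For $l\notin I$ put
\[ g_l=V_I^*v_l\;\one\big\{\|V_I\|\le\ell,\ \|V_I^*v_l\|\le\omega\ell\big\}. \]
Given $V_I$, these vectors are independent, and by~\eqref{eq:cov} they satisfy the hypotheses of Lemma~\ref{lem:chernoff} with $B=\omega^2\ell^2$.
On $\Omega$ the indicators equal one, so $\|\sum_lg_l\otimes g_l\|=\|V_I^*V_{I^c}\|^2$.
Hence
\[ \bbE\big[\one_\Omega\exp\big(\|V_I^*V_{I^c}\|^2/(\omega\ell)^2\big)\big]\le6N . \]
Let $O$ be the off-diagonal part of $(\langle v_j,v_l\rangle)_{j,l}$.
It is four times the average, over all $I$, of the block $V_I^*V_{I^c}$ padded with zeros.
By Jensen's inequality, $\bbE[\one_\Omega\exp(\|O\|^2/(4\omega\ell)^2)]\le6N$.
So on $\Omega$, outside a further event of probability $6Ne^{-\ell^2}$, we have $\|O\|\le4\omega\ell^2$ and $\lmin(G)\ge1-\omega-4\omega\ell^2$.
The exceptional probabilities sum to less than $n^{-A}$.
\end{proof}

On the exceptional event a crude estimate will suffice.

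\begin{lemma}\label{lem:crude}
The matrix $G$ is almost surely invertible, and $\big(\bbE\,\lmin(G)^{-2}\big)^{1/2}\le CN^{2a+1}$.
\end{lemma}

\begin{proof}
Let $u=N^{-2a}$, so that $u_i\ge u$ for $i\le2N$, and let $\zeta_j=(\xi_i(x_j))_{i\le2N}$.
The matrix $G$ is the Schur product of $G'=(e^{-u|\zeta_j-\zeta_l|^2/2})_{j,l}$ with a positive semi-definite matrix whose diagonal entries are one.
Thus $\lmin(G)\ge\lmin(G')$.
Keeping only the linear term of $e^{u\langle\zeta_j,\zeta_l\rangle}$ shows that $G'$ dominates the Gram matrix of the vectors $\sqrt u\,e^{-u|\zeta_j|^2/2}\zeta_j$.
The trace of the inverse of this last matrix gives
\[ \frac1{\lmin(G)}\le\frac1u\sum_{j=0}^n\frac{e^{u|\zeta_j|^2}}{d_j^2}, \]
where $d_j$ is the distance from $\zeta_j$ to the span of the other $\zeta_l$.
Now $d_j^2\sim\chi^2_{N+1}$, so $\bbE\,d_j^{-8}\le C$, and $\bbE\,e^{4u|\zeta_j|^2}=(1-8u)^{-N}\le C$.
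By the Cauchy--Schwarz inequality each term of the sum has bounded second moment.
\end{proof}

For the rest of the paper, $\delta_0$ is the constant of Proposition~\ref{prop:eig} with $A=4a+6$.

\begin{proposition}\label{prop:cutoff}
For $\delta\le\delta_0$ and $\eta>0$,
\[ S(F;(\delta+\eta)\ell)-(1+\sigma^2)n^{-c}\le\bbE\|\hat F_n-F\|_2^2\le S(F;(\delta-\eta)\ell)+(1+\sigma^2)n^{-c}. \]
\end{proposition}

\begin{proof}
By~\eqref{eq:bandwidth}, $S(F;(\delta\pm\eta)\ell)$ is the squared norm of the projection of $F$ onto the $\Psi_\alpha$ with $\Lambda_\alpha<n^{-1\mp\eta}$.

\emph{Upper bound.}
Write $w=w(x_0)$.
Given $x_0,\dots,x_n$, the expected value of $\|\hat F_n(x_0)-F(x_0)\|^2$ is at most
\begin{equation}\label{eq:biasvar}
\Big\|F(x_0)-\sum_{j=1}^nw_jF(x_j)\Big\|^2+\sigma^2|w|^2 .
\end{equation}
Let $\Omega=\{\lmin(G)\ge1-\tau\}$, where $\tau=n^{-c}\le\frac12$ comes from Proposition~\ref{prop:eig}.
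The vector $\sum_jw_j\phi(x_j)$ is an orthogonal projection of $\phi(x_0)$, so $w^\top G_nw\le1$ and $|w|^2\le1/\lmin(G)$.
Hence~\eqref{eq:biasvar} is at most $Cn(1+\sigma^2)/\lmin(G)$.
By Lemma~\ref{lem:crude}, its expectation over $\Omega^c$ is at most $C(1+\sigma^2)n^{2a+2-A/2}=C(1+\sigma^2)/n$.

On $\Omega$ let $P=G^{-1}$, so that $\|P\|\le1+2\tau$.
Block inversion gives $w_j=-P_{0j}/P_{00}$ and $P_{00}\ge1$.
Since $P^2\preceq\|P\|P$,
\[ |w|^2=\frac{(P^2)_{00}}{P_{00}^2}-1\le\frac{\|P\|}{P_{00}}-1\le2\tau . \]
This bounds the noise term.

Let $\mathbf F=(F(x_j))_{j=0}^n\in\cY^N$.
The first term of~\eqref{eq:biasvar} equals $\|(P\mathbf F)_0\|^2/P_{00}^2$.
The points are exchangeable and $\Omega$ is invariant under permutations, so the expectation of this term over $\Omega$ is at most $N^{-1}\bbE[\one_\Omega\|P\mathbf F\|^2]$.
Split $F=F'+F''$, where $F'$ is the projection onto the finitely many $\Psi_\alpha$ with $\Lambda_\alpha\ge n^{-1+\eta}$.
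Then $F'=\sum_\alpha\vartheta_\alpha\sqrt{\Lambda_\alpha}\Psi_\alpha$ with $\sum_\alpha\|\vartheta_\alpha\|^2\le n^{1-\eta}$.
If $V$ has columns $\phi(x_j)$, then $\mathbf F'=V^*\vartheta$, and $\|PV^*\|^2=\|PGP\|\le2$ on $\Omega$.
Also $\bbE\|\mathbf F''\|^2=N\,S(F;(\delta-\eta)\ell)$.
Therefore
\[ \big(N^{-1}\bbE[\one_\Omega\|P\mathbf F\|^2]\big)^{1/2}\le\sqrt2\,n^{-\eta/2}+(1+2\tau)\,S(F;(\delta-\eta)\ell)^{1/2}. \]
As $S\le1$, squaring proves the upper bound.

\emph{Lower bound.}
The event $\Omega'=\{\lmin(G_n)\ge\frac12\}$ contains $\Omega$.
On it, $\hat F_n=\sum_\alpha\hat\vartheta_\alpha\sqrt{\Lambda_\alpha}\Psi_\alpha$ with
\[ \sum_\alpha\|\hat\vartheta_\alpha\|^2=\sum_{j,l}(G_n^{-1})_{jl}\langle y_j,y_l\rangle\le2\sum_j\|y_j\|^2 . \]
Let $\Pi$ project onto the $\Psi_\alpha$ with $\Lambda_\alpha<n^{-1-\eta}$.
Then $\bbE[\one_{\Omega'}\|\Pi\hat F_n\|_2^2]\le2(1+\sigma^2)n^{-\eta}$.
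It remains to integrate the inequality $\|\hat F_n-F\|_2^2\ge\|\Pi F\|_2^2-2\|\Pi\hat F_n\|_2$ over $\Omega'$.
\end{proof}

\subsection{From Kernel Eigenfunctions to Hermite Polynomials}\label{subsec:small}

The eigenfunctions $\Psi_\alpha$ carry a Gaussian weight that narrows as $\eps\to0$, so they are not close to the $h_\alpha$.
We show that a bounded function nevertheless has nearly the same tails in the two bases.

\begin{proposition}\label{prop:compare}
Fix real numbers $r<r'$.
For every $F$ with $\|F\|_\infty\le1$,
\[ S(F;r'\ell)\le T(F;r\ell)+n^{-c}\qquad\text{and}\qquad T(F;r'\ell)\le S(F;r\ell)+n^{-c}. \]
\end{proposition}

\begin{proof}
\emph{A polynomial filter.}
Let $\Delta=(r'-r)/4$ and $r_i=r+i\Delta$ for $i=1,2,3$.
We will choose a large integer $J$, then a large $p$, then a small $t$, all independent of $n$.
Put $j=\lceil t\ell/2\rceil$, $m=Jj$, $m'=\lceil me^{-r_2}\rceil$ and
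\[ \chi(x)=\bbP\big(\mathrm{Bin}(m,x)\ge m'\big)=\sum_{i=m'}^m\binom mix^i(1-x)^{m-i},\qquad x\in[0,1]. \]
The absolute values of the monomial coefficients of $\chi$ sum to at most $3^m$, and the same is true of $1-\chi$.
By Hoeffding's inequality there is $c_0=c_0(r,r')>0$ such that, for $v\ge0$,
\begin{equation}\label{eq:filter}
1-\chi(e^{-v})\le e^{-c_0m}\ \text{ if }v\le r_1,\qquad \chi(e^{-v})\le e^{-c_0m}\ \text{ if }v\ge r_3 .
\end{equation}
Fix $J$ with $J\ge2e^{r_2}$ and $c_0J\ge\max(2e^{r_2},|r_1|)$.

Let $U$ be the Mehler operator $Uh_\alpha=e^{-\kappa\cdot\alpha/\ell}h_\alpha$, and split $F$ into $F_1=\chi(U)F$ and $F_2=F-F_1$.
By~\eqref{eq:filter},
\begin{equation}\label{eq:F2}
T(F;r'\ell)-2e^{-c_0m}\le\|F_2\|_2^2\le T(F;r\ell)+e^{-c_0m}.
\end{equation}

\emph{The first inequality.}
It is trivial if $r<0$, so let $r\ge0$.
Since $m'\ge2j$, the function $\pi(x)=\chi(x)/x^j$ is a polynomial.
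For $x\ge e^{-r_3}$ we have $\pi(x)\le e^{jr_3}$.
For smaller $x$ we use $\chi(x)\le2^mx^{m'}$ and $m/m'\le e^{r_2}$ to get
\[ \pi(x)=\big(\chi(x)/x^{m'}\big)^{j/m'}\chi(x)^{1-j/m'}\le2^{je^{r_2}}e^{-c_0m/2}\le1 . \]
Take $R$ and $W$ from Lemma~\ref{lem:powers}.
Since $\rho_i/2\le j\kappa_i/\ell$, we can write $U^j=RU'$ with a Mehler operator $U'$.
So $F_1=R\Phi$, where $\Phi=U'\pi(U)F$ satisfies
\[ \|\Phi\|_2\le e^{jr_3},\qquad\|\Phi\|_\infty\le3^m . \]

Let $\Pi$ project onto the $\Psi_\alpha$ with $\log(1/\Lambda_\alpha)>\cE(\eps)+r'\ell$.
By Lemma~\ref{lem:powers}(i) and (iii),
\[ \|W^{1/2}R\,\Pi F_1\|_2^2=M_t^{-1}\langle\Pi F_1,K^t\Pi F_1\rangle\le e^{-tr'\ell}\|\Pi F_1\|_2^2 . \]
We also have $\|\Pi F_1\|_2^2=\langle W^{1/2}R\,\Pi F_1,W^{-1/2}\Phi\rangle$.
The Cauchy--Schwarz inequality and Lemma~\ref{lem:powers}(iv) give
\[ \|\Pi F_1\|_2^2\le e^{-tr'\ell}\int W^{-1}\|\Phi\|^2\,\dd\mu\le C\exp\Big(t\ell\Big[r_3-r'+\frac Cp+Cpt\Big]\Big), \]
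with $C$ independent of $p$ and $t$.
As $r_3-r'=-\Delta$, we can choose $p$ and then $t$ so that the bracket is at most $-\Delta/2$.
The inequality follows from $S(F;r'\ell)^{1/2}\le\|\Pi F_1\|_2+\|F_2\|_2$ and~\eqref{eq:F2}.

\emph{The second inequality.}
Now let $\Pi'$ project onto the $\Psi_\alpha$ with $\log(1/\Lambda_\alpha)\le\cE(\eps)+r\ell$.
We have $\|RF_2\|_\infty\le3^m$.
By the lower bound on $\rho_i$, \eqref{eq:filter} and $c_0m\ge|r_1|j$,
\[ \|RF_2\|_2\le\sup_{v\ge0}e^{-(1-t)t\ell v/2}\big(1-\chi(e^{-v})\big)\le e^{-(1-t)t\ell r_1/2}. \]
Lemma~\ref{lem:powers} therefore gives
\begin{align*}
\|\Pi'F_2\|_2^2&\le e^{t(\cE(\eps)+r\ell)}\langle F_2,K^tF_2\rangle\le e^{tr\ell+Ct^2\ell}\int W\|RF_2\|^2\,\dd\mu\\
&\le C\exp\Big(t\ell\Big[r-r_1+\frac Cp+Cpt\Big]\Big).
\end{align*}
Again we choose $p$ and $t$ so that the bracket is at most $-\Delta/2$.
Since $0\le1-\chi\le1$,
\[ \|F_2\|_2^2\le\langle F_2,F\rangle\le\|F_2\|_2\,S(F;r\ell)^{1/2}+\|\Pi'F_2\|_2 . \]
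Hence $\|F_2\|_2^2\le S(F;r\ell)+2\|\Pi'F_2\|_2$, and~\eqref{eq:F2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Apply Proposition~\ref{prop:cutoff} with $\eta/2$ in place of $\eta$.
Then apply Proposition~\ref{prop:compare} with $(r,r')=(\delta-\eta,\delta-\eta/2)$ for the upper bound, and with $(r,r')=(\delta+\eta/2,\delta+\eta)$ for the lower bound.
\end{proof}

\subsection{Minimax Rates}\label{subsec:rates}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
By Theorem~\ref{thm:risk} and~\eqref{eq:sums}, it suffices to bound $T(F;r)$ for $r=\delta\ell/2$ by $C\eps^{2s}+n^{-c}$ in case (i) and by $Cm\eps^2/\ell$ in case (ii).

Regard $\alpha$ as a collection of particles, $\alpha_i$ of which have type $i$ and weight $\kappa_i$.
Let $[\alpha]_{i_1\dots i_d}$ be the number of ordered $d$-tuples of distinct particles with types $i_1,\dots,i_d$.
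Write $\partial_i$ for the derivative along $e_i$.
For $F\in\cF^s$ and $d\le s$, the derivatives of order $d$ exist almost everywhere and have norm at most one.
Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
\sum_\alpha[\alpha]_{i_1\dots i_d}\|F_\alpha\|^2=\lambda_{i_1}\cdots\lambda_{i_d}\,\|\partial_{i_1}\cdots\partial_{i_d}F\|_2^2\le\lambda_{i_1}\cdots\lambda_{i_d}.
\end{equation}

(i) Call a type heavy if $\kappa_i>r/(2s)$.
A heavy type has $q_i\le e^{-r/(2s)}\le\frac12$, and hence $\lambda_i\le4\eps^2q_i^\theta e^{-(1-\theta)r/(2s)}$.
By~\eqref{eq:parts} with $d=1$ and~\eqref{eq:sums}, the $\alpha$ containing a heavy particle contribute at most $\sum_{i\text{ heavy}}\lambda_i\le n^{-c}$ to $T(F;r)$.

Now suppose that $\kappa\cdot\alpha>r$ and that $\alpha$ has no heavy particle.
After fewer than $s$ particles are removed, the remaining weight is at least $r/2$.
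Therefore
\[ \sum_{i_1,\dots,i_s}\kappa_{i_1}\cdots\kappa_{i_s}[\alpha]_{i_1\dots i_s}\ge(r/2)^s. \]
By~\eqref{eq:parts} with $d=s$, these $\alpha$ contribute at most
\[ \Big(\frac2r\sum_i\kappa_i\lambda_i\Big)^s=\Big(\frac{2\eps^2}r\sum_ib_i\Big)^s\le C\eps^{2s}. \]

(ii) By Rademacher's theorem, the Jacobian of $F$ in any finite set of coordinates exists almost everywhere.
It has norm at most $1$ and rank at most $m$, so $\sum_i\|\partial_iF\|_2^2\le m$.
By~\eqref{eq:parts} and~\eqref{eq:elementary},
\begin{equation}\label{eq:dirichlet}
T(F;r)\le\frac1r\sum_\alpha(\kappa\cdot\alpha)\|F_\alpha\|^2=\frac{\eps^2}r\sum_ib_i\|\partial_iF\|_2^2\le\frac{m\eps^2}{2r},
\end{equation}
as required.
\end{proof}

In the remaining proofs $d$ is of order $\ell$ and $\xi(x)=(\xi_1(x),\dots,\xi_d(x))$.
This linear map has norm $\lambda_d^{-1/2}$, and $\lambda_d\asymp\ell^{-a}$.
The first lower bound uses the eigenvalue argument of Micchelli and Wahba~\cite{MW}.
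The second uses random caps, in the manner of~\cite{KOS,Naz}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
The inequality $\cM_n\le\cR_n$ holds because zero noise is allowed.
We bound $\cM_n$ from below by averaging over random targets.

(i) Let $d=\lceil2\log(2n)\rceil$ and $\Phi(\xi)=\bigotimes_{i\le d}(\cos\xi_i,\sin\xi_i)$, a unit vector in $\bbR^{2^d}$.
We identify this space with a subspace of $\cY$.
If $\omega$ is uniform on $\{\pm1\}^d$, then $\langle\Phi(\xi),\Phi(\xi')\rangle=\bbE\cos\langle\omega,\xi-\xi'\rangle$.
So for unit vectors $v_1,\dots,v_j$, the inequalities of H\"older and Khintchine give
\[ \|D^j\Phi(\xi)[v_1,\dots,v_j]\|^2=\bbE\prod_{l\le j}\langle\omega,v_l\rangle^2\le(2j)^j . \]
Put $B=(\lambda_d/(2s))^{s/2}$.
For large $n$ and every orthogonal matrix $U$, the map $F_U(x)=B\,U\Phi(\xi(x))$ belongs to $\cF^s$.

Draw $U$ from Haar measure, and let $\Pi$ project onto the span of the $\Phi(\xi(x_j))$, $1\le j\le n$.
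Given the inputs, replacing $U$ by $U(2\Pi-I)$ preserves both its law and the observed labels.
It moves $F_U(x)$ by a distance $2B\|(I-\Pi)\Phi(\xi(x))\|$.
The average risk of any estimator is therefore at least
\[ B^2\,\bbE\int\|(I-\Pi)\Phi(\xi(x))\|^2\,\dd\mu(x)\ge B^2\Big(1-n\Big\|\int\Phi\otimes\Phi\,\dd\mu\Big\|\Big). \]
The last norm is $((1+e^{-2})/2)^d\le e^{-d/2}\le1/(2n)$.
So the risk is at least $B^2/2\ge c\ell^{-as}$.

(ii) It suffices to treat $\cY=\bbR$.
Let $d=\lceil8\log(4n)\rceil$ and let $Z$ be one coordinate of a uniform point on the unit sphere of $\bbR^d$.
Its density is proportional to $(1-z^2)^{(d-3)/2}$, and $\bbP(Z>z)\le e^{-dz^2/2}$ for $z\ge0$~\cite[Lemma 2.2]{Ball}.
Define $z_*$ by $\bbP(Z>z_*)=1/(4n)$.
Then $0<z_*\le\frac12$, and also $\bbP(Z>\frac34)\le(4n)^{-2}$.
On $[0,\frac34]$ a shift by $1/d$ changes the density by at most a constant factor.
Hence $\bbP(Z>z_*+1/d)\ge c/n$.

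Take independent uniform unit vectors $\omega_1,\dots,\omega_n$ and independent fair bits $\iota_1,\dots,\iota_n\in\{0,1\}$, and put
\[ f_l(\xi)=\min\big\{1,(\langle\omega_l,\xi\rangle-z_*|\xi|)_+\big\},\qquad F(x)=\tfrac12\sqrt{\lambda_d}\,\max_l\iota_lf_l(\xi(x)). \]
Each $f_l$ is $2$-Lipschitz, so $F\in\cF^1$ for large $n$.
Write $\zeta=\xi(x_0)$, and let $\Omega_l$ be the event that
\begin{enumerate}
\item[(a)] $|\zeta|\ge\sqrt d/2$ and $\langle\omega_l,\zeta\rangle>(z_*+1/d)|\zeta|$;
\item[(b)] $f_i(\zeta)=0$ for all $i\ne l$, and $f_l(\xi(x_j))=0$ for all $1\le j\le n$.
\end{enumerate}
Condition (a) has probability at least $c/n$.
Given $\omega_l$ and $\zeta$, condition (b) fails with probability at most $2n/(4n)$.
The events $\Omega_l$ are disjoint, so their union has probability at least $c/2$, and they are independent of the bits.
On $\Omega_l$, flipping $\iota_l$ leaves the labels unchanged and moves $F(x_0)$ by at least $\frac14\sqrt{\lambda_d/d}$.
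The average risk of any estimator is thus at least $c\lambda_d/d\ge c\ell^{-a-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Noise only increases the risk of such a rule, so assume there is none.
Let $d=\lceil200\log(2n)\rceil$ and $g(x)=(\sin\xi_i(x))_{i\le d}$.
For large $n$ the $d$ functions $\sqrt{\lambda_d}\,g_i$ belong to $\cF^1$.
The sum of their risks is
\[ \lambda_d\,\bbE\Big|g(x_0)-\sum_j\tilde w_j(x_0)g(x_j)\Big|^2\ge\lambda_d\Big(\bbE|g(x_0)|^2-2\,\bbE\max_{1\le j\le n}|\langle g(x_0),g(x_j)\rangle|\Big). \]
The first expectation on the right is $d(1-e^{-2})/2\ge2d/5$.
Each inner product is a sum of $d$ independent centered variables bounded by one.
So the expected maximum is at most $\sqrt{2d\log(2n)}\le d/10$.
One of the $d$ risks is therefore at least $\lambda_d/5$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Brownian Motion and the Brownian Bridge}

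On $\cX=\Lp2([0,1])$ these processes have $\lambda_i=(\pi(i-\frac12))^{-2}$ and $\lambda_i=(\pi i)^{-2}$ respectively.
In both cases the numbers $2\sinh(\beta_i/2)$ form a grid with spacing $\pi\eps$.
Passing from monotone Riemann sums to integrals and expanding in powers of $e^{-\beta}$, we get
\begin{align*}
\pi\eps\,\cE(\eps)&\to\int_0^\infty\Big(\log\frac1{1-e^{-\beta}}+\frac\beta{e^{2\beta}-1}\Big)\cosh\frac\beta2\,\dd\beta=2+\Big(\frac{\pi^2}4-2\Big)=\frac{\pi^2}4,\\
\pi\eps\sum_ib_i&\to\int_0^\infty\frac{\beta}{4\sinh(\beta/2)}\,\dd\beta=\frac{\pi^2}4 .
\end{align*}
The bandwidth~\eqref{eq:bandwidth} is thus $\eps\sim\pi/(4(1-\delta)\log n)$, and the critical bandwidth is asymptotic to $\pi/(4\log n)$.

Let $0<\delta\le\delta_0$.
We use the identity in~\eqref{eq:dirichlet}, which holds for any $\cY$, and let $\eta\to0$ in Theorem~\ref{thm:risk}.
For every fixed noise level this gives
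\[ \cR_n(\cF^1)\le\frac{\pi^2+o(1)}{16\,\delta(1-\delta)(\log n)^2}\ \text{ for any }\cY,\qquad
\cR_n(\cF^1)\le\frac{\pi^2+o(1)}{32\,\delta(1-\delta)^2(\log n)^3}\ \text{ for }\cY=\bbR . \]
By Proposition~\ref{prop:local}, no local averaging rule has worst-case risk of smaller order than $(\log n)^{-2}$ in the second case.

\subsection{Plane Waves}

The same estimator converges algebraically on simpler targets.
Let $\mu$ satisfy Assumption~\ref{ass:mu}, let $0<\delta\le\delta_0$, and take $F(x)=\sin\langle v,x\rangle$ with $v=\sum_iv_ie_i$.
The squared moduli of the Hermite coefficients of $e^{\mathrm i\langle v,x\rangle}$ form a product of Poisson distributions with means $\lambda_iv_i^2$.
Since $\kappa_i\le\min(\beta_i,\beta_i^2/2)$, we have $e^{\kappa_i}-1\le C/u_i$.
Markov's inequality then gives
\[ T(F;r)\le\exp\Big(-r+\sum_i\lambda_iv_i^2(e^{\kappa_i}-1)\Big)\le\exp\big(-r+C\eps^2\|v\|^2\big). \]
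By Theorem~\ref{thm:risk}, the risk is at most $(1+\sigma^2)n^{-c}$, uniformly over $\|v\|^2\le c(\log n)^{a+1}$.
Since $T(\cdot\,;r)$ is convex, the same holds for mixtures of such waves.

\section{Conclusions}\label{sec:conc}

We have shown that minimum norm interpolation with the ordinary Gaussian kernel attains minimax rates from noisy samples of a fixed infinite-dimensional Gaussian distribution.
The noise contributes only a negative power of $n$ to the risk, and the signal is treated as it would be by a Hermite truncation.

The constant $\delta_0$ from our proof is small, and we have not determined how far above the critical bandwidth the interpolant stays optimal.
A natural guess is that it does so while $\log n$ is below the entropy
\[ \sum_\alpha\Lambda_\alpha\log(1/\Lambda_\alpha)=\cE(\eps)+\sum_ib_i. \]
For Brownian motion this would be the range $\pi/4<\eps\log n<\pi/2$.
We expect the Gram matrix to have small eigenvalues in the upper part of that range, so a proof would need a replacement for Proposition~\ref{prop:eig}.

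Our bandwidth is computed from the covariance of $\mu$.
This is usually known in operator learning, but a rule based only on the observed inputs would be preferable elsewhere.
It also remains open which rates interpolation achieves when the eigenvalues decay faster than algebraically, since the separation~\eqref{eq:safe} is then no longer available.

\begin{thebibliography}{99}

\bibitem{AGM24} B.~Adcock, M.~Griebel and G.~Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.

\bibitem{AGM26} B.~Adcock, M.~Griebel and G.~Maier. Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921, 2026.

\bibitem{AMP} B.~Adcock, G.~Maier and R.~Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

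\bibitem{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.

\bibitem{BDHO} P.~Batlle, M.~Darcy, B.~Hosseini and H.~Owhadi. Kernel methods are competitive for operator learning. \emph{J. Comput. Phys.}, 496, 2024.

\bibitem{BBP} D.~Beaglehole, M.~Belkin and P.~Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. \emph{SIAM J. Math. Data Sci.}, 5, 2023.

\bibitem{BMM} M.~Belkin, S.~Ma and S.~Mandal. To understand deep learning we need to understand kernel learning. In \emph{ICML}, 2018.

\bibitem{BRT} M.~Belkin, A.~Rakhlin and A.~B. Tsybakov. Does data interpolation contradict statistical optimality? In \emph{AISTATS}, 2019.

\bibitem{BK} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

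\bibitem{Buc} S.~Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In \emph{COLT}, 2022.

\bibitem{FV} F.~Ferraty and P.~Vieu. \emph{Nonparametric Functional Data Analysis}. Springer, 2006.

\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.

\bibitem{GHHR} M.~Gnewuch, M.~Hefter, A.~Hinrichs and K.~Ritter. Countable tensor products of Hermite spaces and spaces of Gaussian kernels. \emph{J. Complexity}, 71, 2022.

\bibitem{HHLS} M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In \emph{NeurIPS}, 2023.

\bibitem{Howe} R.~Howe. The oscillator semigroup. \emph{Proc. Sympos. Pure Math.}, 48, 1988.

\bibitem{KOS} A.~Klivans, R.~O'Donnell and R.~Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

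\bibitem{LZL} Y.~Li, H.~Zhang and Q.~Lin. Kernel interpolation generalizes poorly. \emph{Biometrika}, 111, 2024.

\bibitem{LR} T.~Liang and A.~Rakhlin. Just interpolate: kernel ``ridgeless'' regression can generalize. \emph{Ann. Statist.}, 48, 2020.

\bibitem{Liu} Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

\bibitem{MVS} M.~Medvedev, G.~Vardi and N.~Srebro. Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality. In \emph{NeurIPS}, 2024.

\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.

\bibitem{MW} C.~A. Micchelli and G.~Wahba. Design problems for optimal surface interpolation. In \emph{Approximation Theory and Applications}. Academic Press, 1981.

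\bibitem{Naz} F.~Nazarov. On the maximal perimeter of a convex set in $\bbR^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2003.

\bibitem{RZ} A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In \emph{COLT}, 2019.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press, 2012.

\bibitem{ZLL} H.~Zhang, W.~Lu and Q.~Lin. The phase diagram of kernel interpolation in large dimensions. \emph{Biometrika}, 112, 2025.

\bibitem{ZKT} Z.~Zhong, Y.~Korolev and M.~Thorpe. Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515, 2026.

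\bibitem{ZWRM} H.~Zhu, C.~K.~I. Williams, R.~Rohwer and M.~Morciniec. Gaussian regression and optimal finite dimensional linear models. In \emph{Neural Networks and Machine Learning}. Springer, 1998.

\end{thebibliography}

\end{document}
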